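# How Much Do Robust Itemsets Remember?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed, free, and non-derivable itemsets are lossless: together with their supports they determine the support of every itemset. Tatti, Moerchen, and Calders proposed to keep only the itemsets that retain their property with probability at least $\rho$ when each transaction is sampled with probability $\alpha$. We ask how much information this filter destroys. We measure the loss by the *gap*, the largest difference in a support between two datasets with $K$ items and at most $n$ transactions that have the same filtered output. For downward closed properties the output includes the negative border. Fix $0<\alpha,\rho<1$ and let $\lambda=-\ln(1-\alpha)$. For closed itemsets the gap is $0$ if $\rho\le\alpha$, and $\min\{n,(1+o(1))K\ln K/\lambda\}$ as $K\to\infty$ if $\rho>\alpha$. For free itemsets it is $(1+o(1))(K/\lambda)\ln\min\{K,\ln n\}$ when $K\to\infty$ and $K\le n^{1-\epsilon}$. A polynomial-time estimator attains this bound, while the customary estimator does not. For non-derivable and totally shattered itemsets the gap is $n^{1-o(1)}$ as soon as $K/\log n\to\infty$. If their robust itemsets have at most $d$ items, with $d$ between a constant and $K^{1-\epsilon}$, the worst gap over all dataset sizes is $K^{\Theta(d)}$.

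**Keywords:** robust itemsets, condensed representations, closed itemsets, free itemsets, non-derivable itemsets, totally shattered itemsets

## 1. Introduction

Frequent itemset mining [Agrawal et al. 1993] asks for the sets of items that occur together in many transactions. The answer is usually too large to inspect, and a common remedy is to report only the closed [Pasquier et al. 1999], free [Boulicaut et al. 2003], or non-derivable itemsets [Calders and Goethals 2007]. These collections come with a guarantee: the support of every omitted itemset can be computed from the reported ones.

Tatti et al. [2014] reduce these collections further, and do the same for totally shattered itemsets. They sample each transaction with probability $\alpha$ and call an itemset *robust* if it keeps its property with probability at least $\rho$. Their experiments show that this removes many itemsets. They do not study what happens to the guarantee.

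In this paper we ask how accurately supports can be recovered from the robust itemsets, by any method. One may expect a small loss in all four cases, since an itemset is discarded only when its property depends on a few transactions. It turns out that the properties behave very differently. Let $K$ be the number of items and $n$ the number of transactions, and fix $\alpha$ and $\rho$ in $(0,1)$.

Robust closed itemsets have a sharp threshold. For $\rho\le\alpha$ they determine the dataset. For any $\rho>\alpha$ they can leave even the support of a single item undetermined by an amount of order $\min\{n,K\ln K\}$, and we find the leading constant.

Robust free itemsets determine the support of an itemset $Z$ up to $O(|Z|\ln\ln n)$. The customary estimate, the smallest support of a reported subset, can be off by order $|Z|\ln|Z|$. We give a polynomial-time algorithm with the better bound, and show that its worst-case interval is asymptotically the shortest possible when $K\to\infty$ and $K\le n^{1-\epsilon}$.

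Robust non-derivable and totally shattered itemsets can lose far more. With $K=\log^2 n$ items, a support can be undetermined by $n^{1-o(1)}$, whereas closed and free itemsets determine it up to a polylogarithmic error. We show that the loss is governed by the size of the largest robust itemset. Here our bounds match only up to a constant factor in the exponent, and only if that size lies between a constant and $K^{1-\epsilon}$.

We discuss related work in Section 2 and define the loss in Section 3. Section 4 shows how to recover supports and Section 5 gives the lower bounds. We discuss the results and the remaining questions in Section 6.

## 2. Related work and motivation

Representations that answer frequency queries up to a given error were proposed by Mannila and Toivonen [1996]. The work closest to ours is on $\delta$-free sets [Boulicaut et al. 2003]. There, dropping one nearly redundant item at a time recovers the support of $Z$ up to $\delta|Z|$, and we use the same step. Strongly closed itemsets [Boley et al. 2009] impose a similar fixed margin on closed itemsets. Robustness differs from both because the margin it demands depends on how many conditions must survive together. Liberty et al. [2016] bound the space needed by arbitrary frequency sketches. We instead fix the representation and optimize over the methods that read it.

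The robustness of a closed itemset at $\alpha=1/2$ equals the stability of a formal concept [Kuznetsov 2007; Kuznetsov and Makhalova 2018]. Work on stability concerns computing the index and selecting patterns with it. We are not aware of earlier bounds on the information retained by stable concepts or by robust itemsets.

A third line of work asks what the supports of small itemsets say about large ones [Linial and Nisan 1990]. Itemsets of size about $\log_2 n$ determine everything [Kahn et al. 1996; Calders and Goethals 2007], and the partial identifiers of Wigderson and Yehudayoff [2016] make this efficient. In our setting the available itemsets are chosen by the data, and even very small ones may be missing.

## 3. Robust summaries

In this section we define the output of a robust itemset miner and the loss associated with it.

### 3.1 Notation and definitions

Let $A$ be a set of $K$ items. A *dataset* $D$ is a finite multiset of *transactions*, which are subsets of $A$. The *support* $sp(X;D)$ of an itemset $X\subseteq A$ is the number of transactions containing $X$. Each $v\in\{0,1\}^X$ defines a *cell* of $X$, consisting of the transactions whose indicator vectors equal $v$ on $X$. We denote its size by $sp(X=v;D)$. By inclusion-exclusion, the supports of the subsets of $X$ determine the sizes of its cells. We omit $D$ when it is clear, and write $X-x$ for $X\setminus\{x\}$.

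We use the following descriptions of the four predicates [Tatti et al. 2014]. An itemset $X$ is

- *closed* ($\sigma_c$) if for each $y\notin X$ some transaction contains $X$ but not $y$;
- *free* ($\sigma_f$) if for each $x\in X$ some transaction contains $X-x$ but not $x$;
- *totally shattered* ($\sigma_s$) if all its cells are nonempty;
- *non-derivable* ($\sigma_n$) if all its cells with an odd number of zeros are nonempty, or all its cells with an even number of zeros are nonempty.

Throughout, $\alpha,\rho\in(0,1)$ are fixed, and
$$q=1-\alpha,\qquad \lambda=-\ln q .$$
The letter $\epsilon$ denotes a fixed number in $(0,1)$. Asymptotic notation may depend on $\alpha$, $\rho$, and $\epsilon$.

Let $D_\alpha$ contain each transaction of $D$ independently with probability $\alpha$. The *robustness* $r(X;\sigma)$ is the probability that $X$ satisfies $\sigma$ in $D_\alpha$. We call $X$ *robust* if $r(X;\sigma)\ge\rho$. Call $sp(X-x)-sp(X)$ the *margin* of $x$ in $X$. Since cells are disjoint,
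$$r(X;\sigma_f)=\prod_{x\in X}\bigl(1-q^{\,sp(X-x)-sp(X)}\bigr).\tag{1}$$
Similarly, let $o_1$ and $o_0$ be the products of $1-q^{sp(X=v)}$ over the cells with an odd and an even number of zeros. Then
$$o_0o_1=r(X;\sigma_s)\le r(X;\sigma_n)\le o_0+o_1 .\tag{2}$$

For $\sigma_f$, $\sigma_n$, and $\sigma_s$, the robustness of $X$ depends only on its cell sizes, and subsets of robust itemsets are robust [Tatti et al. 2014]. The minimal non-robust itemsets form the *negative border*.

### 3.2 Measuring the loss

**Definition 3.1.** The *$\sigma$-summary* of $D$ consists of $|D|$ and the robust itemsets with their supports. For $\sigma_f$, $\sigma_n$, and $\sigma_s$ it also lists, separately, the negative border with its supports.

We include the border because a levelwise miner counts these itemsets anyway. Including it only strengthens the lower bounds.

**Definition 3.2.** The *gap* of datasets $D$ and $D'$ is $\max_Z|sp(Z;D)-sp(Z;D')|$. We write $g(\sigma;K,n)$ for the largest gap of two datasets with $K$ items, at most $n$ transactions each, and the same $\sigma$-summary.

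An estimator that sees only the summary has worst-case error at least $g/2$. Returning the midpoint of the feasible range attains $g/2$. Hence $g$ measures the loss independently of any algorithm. Table I collects our results.

**Table I.** The gap for fixed $\alpha$ and $\rho$ as $K\to\infty$.

| predicate | condition | $g(\sigma;K,n)$ |
|---|---|---|
| closed | $\rho\le\alpha$ | $0$ |
| closed | $\rho>\alpha$ | $\min\{n,(1+o(1))K\ln K/\lambda\}$ |
| free | $K\le n^{1-\epsilon}$ | $(1+o(1))(K/\lambda)\ln\min\{K,\ln n\}$ |
| non-derivable, totally shattered | $n\to\infty$, $K/\log n\to\infty$ | $n^{1-o(1)}$ |
| non-derivable, totally shattered | worst $n$ | between $2^K/K^{O(1)}$ and $O(K\cdot K!)$ |

**Example 3.3.** Let $D=\{ab,ac,bc\}$ and $D'=\{a,b,c\}$, and set $\alpha=1/2$. In both datasets $abc$ has support $0$ and is closed with probability $1$. Every other itemset is closed with probability at most $1/2$. For $\rho=0.6$ the two $\sigma_c$-summaries are therefore equal, although $sp(a;D)=2$ and $sp(a;D')=1$.

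Our upper bounds use the increasing function
$$w(j)=\frac1\lambda\ln\frac{j}{1-\rho}$$
and the following union bound, which also underlies the stability estimates of Buzmakov et al. [2014].

**Lemma 3.4.** *Consider $j\ge1$ sets of transactions. If $D_\alpha$ meets all of them with probability less than $\rho$, then one of them has fewer than $w(j)$ members.*

*Proof.* Otherwise $D_\alpha$ misses one of the sets with probability at most $jq^{w(j)}=1-\rho$. ∎

## 4. Recovering supports

In this section we prove the upper bounds, one predicate at a time.

### 4.1 Closed itemsets

**Proposition 4.1.** *If $\rho\le\alpha$, then the $\sigma_c$-summary determines $D$.*

*Proof.* A transaction, viewed as an itemset, is closed in every subsample that contains it. Its robustness is thus at least $\alpha$, so it is robust. Let $c(X)$ be the number of transactions equal to $X$. For every robust $X$ we have
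$$c(X)=sp(X)-\sum_{Y\supsetneq X,\ Y\text{ robust}}c(Y).$$
This determines $c$, starting from the largest itemsets. ∎

**Proposition 4.2.** *Let $Z$ be an itemset and let $s$ be the largest support of a robust closed superset of $Z$. Then $s\le sp(Z)\le s+Kw(K)$.*

*Proof.* The itemset $A$ is always robust, so $s$ is defined, and clearly $s\le sp(Z)$. Start with $X=Z$. If $X$ is not robust, Lemma 3.4 gives an item $y\notin X$ such that fewer than $w(K)$ transactions contain $X$ but not $y$. Add $y$ to $X$ and repeat. We reach a robust itemset in at most $K$ steps, and each step lowers the support by less than $w(K)$. ∎

### 4.2 Free itemsets

The analogous rule for free itemsets returns the smallest support of a listed subset of $Z$. The mirror image of the previous proof bounds its error by $|Z|w(|Z|)$. For this rule the bound is asymptotically tight.

**Example 4.3.** Let $u=\lfloor(\ln K-2\ln\ln K)/\lambda\rfloor$. Take $u$ copies of $A-x$ for each item $x$, and add copies of $A$ until there are $K^2$ transactions. Every margin equals $u$, so $r(X;\sigma_f)\le\exp(-|X|\ln^2K/K)$. Hence all listed itemsets have $o(K)$ items, and the rule overestimates $sp(A)$ by $(1-o(1))K\ln K/\lambda$.

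We can do better by dropping an item only when a *small* itemset fails to be robust. This is enough because small itemsets determine the data. The following lemma is known in substance, and its proof uses the partial identifiers of Wigderson and Yehudayoff [2016].

**Lemma 4.4.** *Let $n=|D|\ge1$ and $\ell=\lfloor\log_2n\rfloor+1$. Given $n$ and an itemset $Y$, we can compute the multiset $\{t\cap Y\mid t\in D\}$ in time polynomial in $n$ and $|Y|$, by querying only supports of subsets of $Y$ with at most $\ell$ items.*

*Proof.* We add the items of $Y$ one at a time. Suppose we know the projection of $D$ to $Y'\subsetneq Y$, and let $y$ be the next item. Let $V$ be the set of distinct vectors in this projection, so that $|V|\le n$.

If $|V|>1$, choose an item on which the vectors disagree and keep those with the rarer value. Repeating this at most $\lfloor\log_2n\rfloor$ times leaves one vector $v_1$. The set $X_1$ of chosen items distinguishes $v_1$ from the rest of $V$. Remove $v_1$ and start again. We obtain an ordering $v_1,v_2,\ldots$ of $V$ and itemsets $X_i$, with $|X_i|\le\ell-1$, such that $v_i$ differs on $X_i$ from every later vector.

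Let $c_i$ be the number of transactions that project to $v_i$ and contain $y$. Let $e_i$ be the number of transactions that agree with $v_i$ on $X_i$ and contain $y$. Inclusion-exclusion gives $e_i$ from $2^{|X_i|}\le n$ supports of subsets of $X_i\cup\{y\}$. Moreover,
$$e_i=c_i+\sum_{j<i,\ v_j=v_i\text{ on }X_i}c_j .$$
We solve for $c_1,c_2,\ldots$ in turn, which gives the projection to $Y'\cup\{y\}$. ∎

Algorithm 1 runs this procedure on the summary and drops an item whenever a query is not robust. It does not use the supports of the border.

> **Algorithm 1.** Estimating a support from robust free itemsets.
>
> **input:** an itemset $Z$ and the $\sigma_f$-summary of a nonempty dataset
>
> 1. $Y\leftarrow Z$.
> 2. Run the procedure of Lemma 4.4 on $Y$, stopping if it queries a non-robust itemset.
> 3. If the procedure finishes, return $sp(Y)$.
> 4. Otherwise shrink the queried itemset to a minimal non-robust itemset $W$.
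> 5. Choose $x\in W$ minimizing $sp(W-x)$, set $Y\leftarrow Y-x$, and go to line 2.

**Proposition 4.5.** *Let $Z\neq\emptyset$, $n=|D|\ge1$, and $k=\min\{|Z|,\lfloor\log_2n\rfloor+1\}$. Algorithm 1 returns a number $s$ with*
$$s-|Z|\,w(k)\le sp(Z)\le s .$$
*The number of its operations and summary lookups is polynomial in $n$ and $|Z|$.*

*Proof.* The empty itemset has robustness $1$, so $1\le|W|\le k$. Each $W-x$ is robust, so line 5 uses only listed supports. The chosen item $x$ has the smallest margin in $W$. Since $W$ is not robust, Lemma 3.4 shows that this margin is less than $w(k)$.

As $W\subseteq Y$, a transaction that contains $Y-x$ but not $x$ also contains $W-x$. Therefore
$$0\le sp(Y-x)-sp(Y)\le sp(W-x)-sp(W)<w(k).$$
At most $|Z|$ items are dropped, and the support of the final $Y$ is computed exactly. This proves the inequalities. There are at most $|Z|+1$ rounds. Each consists of one run of Lemma 4.4 and $O(k^2)$ further lookups. ∎

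### 4.3 Non-derivable and totally shattered itemsets

For these predicates a non-robust itemset has a nearly empty cell. We first propagate the error from this cell to the others, which gives a factorial bound. We then show that the growth becomes polynomial for itemsets more than about twice as large as the robust ones.

The second step needs a classical lemma. The *VC-dimension* of $V\subseteq\{0,1\}^X$ is the largest number of coordinates on which $V$ takes all possible values. An *edge* is a pair of vectors that differ in exactly one coordinate.

**Lemma 4.6** [Haussler et al. 1994]. *A set $V$ of binary vectors with VC-dimension at most $\kappa$ contains at most $\kappa|V|$ edges.*

We apply the lemma with weights on the vectors, an idea that Haussler [1995] used to bound packing numbers.

**Proposition 4.7.** *Let $\sigma\in\{\sigma_n,\sigma_s\}$. Assume that $D$ and $D'$ have the same $\sigma$-summary and that no robust itemset has more than $d\ge0$ items. Let*
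$$\delta=w(2^{d+1}),\qquad\kappa=d+\lceil\log_2(2\delta+1)\rceil .$$
*Then every itemset $Z$ with $m\ge1$ items satisfies*
$$|sp(Z;D)-sp(Z;D')|\le2\delta\min\{m!,\ (2m)^{2\kappa}\}.$$

*Proof.* Write $\mu_X(v)=sp(X=v;D)-sp(X=v;D')$. If $X$ is robust or in the border, then the supports of all its subsets are listed, so $\mu_X=0$.

A non-robust itemset contains a border itemset $W$, and $|W|\le d+1$. By Eq. 2 we have $r(W;\sigma_s)<\rho$ for either choice of $\sigma$. Lemma 3.4 and $\mu_W=0$ now give the following fact.

(∗) *Every non-robust itemset contains an itemset $W$, with $|W|\le d+1$, that has a cell of size less than $\delta$ in both $D$ and $D'$.*

If $v,v'\in\{0,1\}^X$ differ only at $x$, and $\bar v$ is their restriction to $X-x$, then
$$\mu_X(v)+\mu_X(v')=\mu_{X-x}(\bar v).\tag{3}$$

*The factorial bound.* Let $t_j$ be the maximum of $|\mu_X(v)|$ over all $v$ and all $X$ of size $j$. Since $|D|=|D'|$, we have $t_0=0$. Every $X$ has a cell with $|\mu_X(v)|<\delta$: either $X$ is robust, or we extend the cell in (∗). Any other cell is reached from this one by at most $|X|$ flips. Eq. 3 thus gives $t_j\le\delta+jt_{j-1}$, and so
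$$t_j\le\delta\,j!\sum_{i=1}^j\frac1{i!}\le2\delta\,j!.\tag{4}$$
This proves the first bound. It also proves the second for $m\le2\kappa$, since then $m!\le(2m)^{2\kappa}$.

*The polynomial bound.* The transactions of $D$ and $D'$ together have VC-dimension at most $\kappa$. Indeed, an itemset $X$ with $\kappa+1$ items is not robust. The cell in (∗) holds fewer than $2\delta$ transactions of the two datasets, and it splits into at least $2^{\kappa-d}\ge2\delta+1$ cells of $X$. One of these must be empty in both datasets.

Let $\|\mu_X\|=\sum_v|\mu_X(v)|$. For $\tau\ge0$, put $V_\tau=\{v\mid|\mu_X(v)|>\tau\}$. Each member of $V_\tau$ is the projection of a transaction, so $V_\tau$ has VC-dimension at most $\kappa$. Using Eq. 3, the inequality $|a|+|b|-|a+b|\le2\min\{|a|,|b|\}$, and Lemma 4.6, we get
$$
\begin{aligned}
\sum_{x\in X}\bigl(\|\mu_X\|-\|\mu_{X-x}\|\bigr)
&\le2\sum_{\text{edges }\{v,v'\}}\min\{|\mu_X(v)|,|\mu_X(v')|\}\\
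&=2\int_0^\infty\#\{\text{edges in }V_\tau\}\,d\tau\\
&\le2\kappa\int_0^\infty|V_\tau|\,d\tau=2\kappa\|\mu_X\|.
\end{aligned}
$$
Let $T_j$ be the maximum of $\|\mu_X\|$ over $|X|=j$. We have shown that $(j-2\kappa)T_j\le jT_{j-1}$. For $m>2\kappa$, iterating this and applying Eq. 4 gives
$$T_m\le\binom m{2\kappa}T_{2\kappa}\le\binom m{2\kappa}\,2^{2\kappa}\cdot2\delta\,(2\kappa)!\le2\delta(2m)^{2\kappa}.$$
The difference in the support of $Z$ is one entry of $\mu_Z$, which completes the proof. ∎

## 5. Limits of recovery

In this section we construct pairs of datasets with the same summary and a large gap. In each pair the listed itemsets also have the same robustness values, so reporting these values would not help.

### 5.1 Closed itemsets

We will build a large dataset in which only $A$ is robust. An itemset with large support will fail because it needs too many groups of transactions to survive. An itemset with small support will fail because it needs one particular transaction.

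For the latter we use selective families, which come from multiple-access communication [Komlós and Greenberg 1985; Clementi et al. 2001]. We include the standard proof.

**Lemma 5.1.** *Let $M\ge2$ and $1\le J\le M$. There is a family of $O(J\ln M)$ subsets of $\{1,\ldots,M\}$ such that every subset $F$ with $1\le|F|\le J$ meets some member in exactly one element.*

*Proof.* For each power of two $s\le J$, draw $\lceil18s\ln M\rceil$ independent sets, including each element independently with probability $1/(2s)$. If $s\le|F|<2s$, one such set meets $F$ exactly once with probability at least
$$\tfrac12\bigl(1-\tfrac1{2s}\bigr)^{2s-1}\ge\tfrac1{2e}>\tfrac16 .$$
There are at most $M^{2s}$ such sets $F$. Hence some $F$ is never met exactly once with probability at most $M^{2s}M^{-3s}<1$. Fix a successful draw for each $s$ and take their union. ∎

**Proposition 5.2.** *If $\rho>\alpha$, then, uniformly in $n$,*
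$$g(\sigma_c;K,n)\ge\min\Bigl\{n,\ \frac{K\ln K-O(K\ln\ln K)}{\lambda}\Bigr\}.$$
*The difference occurs in the support of a single item.*

*Proof.* Assume that $K$ is large, and set
$$u=\Bigl\lfloor\frac{\ln K-4\ln\ln K}{\lambda}\Bigr\rfloor,\qquad J=\Bigl\lceil\frac K{\ln^2K}\Bigr\rceil .$$
Lemma 5.1 with $M=Ku$ gives sets $H_1,\ldots,H_b$, where $b=O(K/\ln K)$. Let $m=K-b-1$ and $N=\min\{n,mu\}$. Number the transactions $1,\ldots,N$ and divide them into $m$ groups of size at most $u$.

The items are $a_1,\ldots,a_m$, $h_1,\ldots,h_b$, and $z$. Item $a_i$ is absent exactly from the transactions of group $i$. Item $h_j$ is absent exactly from the transactions whose numbers lie in $H_j$. Item $z$ belongs to every transaction of $D$ and to no transaction of $D'$. Otherwise the datasets are identical.

Consider either dataset and an itemset $X\ne A$. Let $F$ be the set of transactions containing $X$. There are three cases.

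1. If $F=\emptyset$, then $X$ is closed in no subsample.
2. If $1\le|F|\le J$, then some $h_j$ is absent from exactly one member of $F$. Thus $h_j\notin X$, and $X$ is closed only if this member is sampled. Hence $r(X;\sigma_c)\le\alpha<\rho$.
3. If $|F|>J$, then $F$ meets at least $J/u$ groups. For each such group $i$ we have $a_i\notin X$, so $X$ is closed only if the sample meets group $i$. The groups are disjoint and $q^u\ge\ln^4K/K$. Hence
$$r(X;\sigma_c)\le(1-q^u)^{J/u}\le\exp(-q^uJ/u)\le K^{-\lambda}<\rho .$$

So $A$ is the only robust itemset. Its support is $0$ in both datasets, because every transaction lacks some $a_i$. The summaries are therefore equal, while $sp(z;D)=N$ and $sp(z;D')=0$. ∎

Together with Propositions 4.1 and 4.2 this gives the threshold.

**Corollary 5.3.** *If $\rho\le\alpha$, then $g(\sigma_c;K,n)=0$. If $\rho>\alpha$, then $g(\sigma_c;K,n)=\min\{n,(1+o(1))K\ln K/\lambda\}$ as $K\to\infty$.*

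### 5.2 Free itemsets

We now show that Algorithm 1 is asymptotically optimal. By Eq. 1, an itemset with $h$ items is not robust if its margins are somewhat below $\ln h/\lambda$. We construct two datasets that agree up to size $h$. In one of them further items keep lowering the support, and in the other they do not. We write $a_+=\max\{a,0\}$.

**Lemma 5.4.** *Let $u\ge1$ and $1\le h<b\le K$ be integers with $(1-q^u)^h<\rho$. There are two datasets over $K$ items with the same $\sigma_f$-summary, at most $2Ku(2b)^h$ transactions each, and gap $\lfloor K/b\rfloor(b-h)u$.*

*Proof.* We first work over a block $B$ of $b$ items. For $Y\subseteq B$ define the integer
$$\nu(Y)=\sum_{Y\subseteq X\subseteq B}(-1)^{|X|-|Y|}\,u\,(h-|X|)_+ .$$
Möbius inversion gives $\sum_{Y\supseteq X}\nu(Y)=u(h-|X|)_+$ for all $X\subseteq B$. Note that $\nu(Y)=0$ for $|Y|\ge h$ and $\nu(Y)=u$ for $|Y|=h-1$. Also,
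$$\sum_Y|\nu(Y)|\le uh\sum_{|X|<h}2^{|X|}\le uh(2b)^h .$$

Let $D_B$ consist of $u$ copies of $B-x$ for each $x\in B$, and $-\nu(Y)$ copies of each $Y$ with $\nu(Y)<0$. Let $D'_B$ consist of $u(b-h)$ copies of $B$, and $\nu(Y)$ copies of each $Y$ with $\nu(Y)>0$. For $X\subseteq B$,
$$sp(X;D'_B)-sp(X;D_B)=u(b-h)+u(h-|X|)_+-u(b-|X|)=u(|X|-h)_+ .$$

Now take $\lfloor K/b\rfloor$ disjoint blocks. Extend each transaction of $D_B$ and $D'_B$ by all items outside $B$, and let $D$ and $D'$ be the multiset unions over the blocks. Then, for every $X\subseteq A$,
$$sp(X;D')-sp(X;D)=u\sum_B(|X\cap B|-h)_+ .\tag{5}$$
Taking $X=\emptyset$ shows that $|D|=|D'|$. This size is at most $(K/b)(ub+uh(2b)^h)\le2Ku(2b)^h$. Taking $X=A$ gives the claimed gap.

It remains to compare the summaries. Call an itemset *thin* if it has at most $h$ items in each block. By Eq. 5, a thin itemset has the same support and the same margins in both datasets, and hence the same robustness.

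Let $W$ consist of exactly $h$ items of one block $B$, and let $x\in W$. A transaction of $D'$ that contains $W-x$ but not $x$ must come from one of the sets $Y$ in $D'_B$. Since $|Y|\le h-1$, we must have $Y=W-x$. Hence every margin in $W$ equals $u$. As $W$ is thin, its robustness is $(1-q^u)^h<\rho$ in both datasets.

An itemset that is not thin properly contains such a $W$. It is therefore neither robust nor in the border, in either dataset. This proves that the summaries are equal. ∎

**Proposition 5.5.** *If $K\to\infty$ and $K\le n^{1-\epsilon}$, then*
$$g(\sigma_f;K,n)=(1+o(1))\,\frac K\lambda\,\ln\min\{K,\ln n\}.$$

*Proof.* Let $L=\min\{K,\ln n\}$, and note that $L\to\infty$. Algorithm 1 returns the same value for datasets with the same summary. Proposition 4.5 therefore bounds the gap by
$$Kw\bigl(\min\{K,\log_2n+1\}\bigr)=\frac K\lambda\bigl(\ln L+O(1)\bigr).$$

For the lower bound, apply Lemma 5.4 with
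$$b=\Bigl\lfloor\frac L{\ln L}\Bigr\rfloor,\qquad h=\Bigl\lfloor\frac L{\ln^2L}\Bigr\rfloor,\qquad u=\Bigl\lfloor\frac{\ln h-\ln\ln h}\lambda\Bigr\rfloor .$$
Since $q^u\ge\ln h/h$, we have $(1-q^u)^h\le1/h<\rho$ for large $L$. Since $h\ln(2b)=O(L/\ln L)=o(\ln n)$, the datasets have at most $Kn^{o(1)}\le n$ transactions. Finally, $h=o(b)$, $b=o(K)$, and $u=(1-o(1))\ln L/\lambda$. The gap is thus $(1-o(1))K\ln L/\lambda$. ∎

### 5.3 Non-derivable and totally shattered itemsets

The even and the odd subsets of a set have the same projection to every proper subset. This familiar pair of datasets has gap only $1$. We superimpose many such pairs, so that their differences add up in one support while many cells remain small.

Let $d_0$ be the smallest integer $d\ge3$ with $2(1-q^4)^{d+1}<\rho$.

**Proposition 5.6.** *Let $d_0\le d\le K-2$, and let $M$ be a positive integer with*
$$M\le\binom K{d+2}\Big/(2K)^3 .$$
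*There are two datasets over $K$ items, with $2^{d+1}M$ transactions each and gap at least $M$, that have the same $\sigma_n$-summary and the same $\sigma_s$-summary. In these summaries no robust itemset has more than $d$ items.*

*Proof.* We first find a family $\mathcal B$ of $M$ itemsets of size $d+2$, any two of which share at most $d-2$ items. We follow Graham and Sloane [1980]. Identify the items with distinct residues modulo a prime $p$, where $5\le K\le p\le2K$. Classify the itemsets of size $d+2$ by their first three power sums modulo $p$. Some class has at least $M$ members, and we choose $\mathcal B$ from it.

Suppose that distinct $B,B'\in\mathcal B$ have $j=|B\setminus B'|\le3$. Then $B\setminus B'$ and $B'\setminus B$ have the same first $j$ power sums. By Newton's identities they are the root sets of the same polynomial. This is impossible because they are disjoint and nonempty. Hence $|B\cap B'|\le d-2$.

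For each $B\in\mathcal B$ and each $T\subseteq B$, put the transaction $A\setminus T$ into $D$ if $|T|$ is even, and into $D'$ if $|T|$ is odd. Each dataset has $2^{d+1}M$ transactions, and
$$sp(A;D)=M,\qquad sp(A;D')=0 .$$

If $|X|\le d+1$, then every $B$ has an item outside $X$. Toggling this item in $T$ changes the parity of $T$ but not $T\cap X$. Hence $X$ has the same cell sizes in both datasets.

Now let $|X|=d+1$, and consider the cell whose zeros form a set $Y\subseteq X$ with $|Y|\in\{d-1,d\}$. A transaction $A\setminus T$ lies in this cell if and only if $T\cap X=Y$. This requires $Y\subseteq B$, which holds for at most one $B\in\mathcal B$. For that $B$ we have $1\le|B\setminus X|\le3$, so the cell has at most $4$ transactions in each dataset.

There are $d+1$ such cells with $|Y|=d$, and $\binom{d+1}2\ge d+1$ with $|Y|=d-1$. These two kinds have opposite parities. By Eq. 2,
$$r(X;\sigma_s)\le r(X;\sigma_n)\le2(1-q^4)^{d+1}<\rho .$$
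Thus robust itemsets have at most $d$ items and border itemsets have at most $d+1$. The datasets agree on the cells of all such itemsets, so their summaries are equal. ∎

**Corollary 5.7.** *Let $\sigma\in\{\sigma_n,\sigma_s\}$.*

1. *Let $K\to\infty$ and $d_0\le d\le K^{1-\epsilon}$. Among pairs of datasets of any size with a common $\sigma$-summary whose robust itemsets have at most $d$ items, the largest gap is $K^{\Theta(d)}$.*
2. *For large $K$, we have $2^K/K^{O(1)}\le\max_ng(\sigma;K,n)\le O(K\cdot K!)$.*
3. *Let $n\to\infty$. If $K/\log n\to\infty$, then $g(\sigma;K,n)=n^{1-o(1)}$. If $K\log K=o(\log n)$, then $g(\sigma;K,n)\le n^{o(1)}$.*

*Proof.* We have
$$\binom K{d+2}\Big/(2K)^3\ \ge\ \Bigl(\frac K{d+2}\Bigr)^{d-1}\Big/(2d+4)^3 .\tag{6}$$

In the setting of the first claim, the right-hand side is $K^{\Omega(d)}$, and Proposition 5.6 gives the lower bound. In Proposition 4.7 we have $\delta=O(d)$ and $\kappa=d+O(\log d)$, which gives the upper bound.

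For the second claim, use Proposition 5.6 with $d+2=\lfloor K/2\rfloor$, and the factorial bound of Proposition 4.7 with $d=K$.

For the third claim, assume that $K/\log n\to\infty$. Fix $0<\eta<1$ and let $d=\lfloor\eta\log_2n\rfloor$. Since $K/(d+2)\to\infty$, the right-hand side of Eq. 6 eventually exceeds $n$. We may then take $M=\lfloor n/2^{d+1}\rfloor\ge n^{1-\eta}/2-1$. As $\eta$ is arbitrary and $g\le n$, we get $g=n^{1-o(1)}$. The last assertion follows from the factorial bound. ∎

## 6. Discussion

The results suggest that the predicate should be chosen with the later use of the output in mind. If supports are to be queried, robust closed and robust free itemsets are safe whenever $n$ is much larger than $K\log K$. Robust non-derivable itemsets carry no such guarantee. Each discarded itemset is almost determined by the exact supports of its subsets, but Proposition 5.6 shows that exponentially many small errors can have the same sign.

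For closed itemsets, the choice $\rho\le\alpha$ keeps every transaction in the output. It can shorten the list of patterns, but it discloses the whole dataset.

All our bounds concern the worst case, and we have not measured the loss on real data. We also assume that no support threshold is applied in addition to the robustness filter.

Two questions about non-derivable and totally shattered itemsets remain open. First, for fixed $d\ge d_0$ we place the exponent of $K$ between $d-1$ and $2d+O(\log d)$, and we do not know its value. Second, without a bound on $d$, we do not know whether the gap is $2^{O(K)}$ or grows faster.

## 7. Summary

We have studied how well the itemsets that are robust under subsampling determine the supports of all itemsets, for fixed $\alpha$ and $\rho$. Robust closed itemsets are lossless for $\rho\le\alpha$, and otherwise have a gap of order $\min\{n,K\ln K\}$. Robust free itemsets have a gap of order $K\ln\min\{K,\ln n\}$ for $K\le n^{1-\epsilon}$, and a polynomial-time estimator attains it. In both cases we found the leading constant. For robust non-derivable and totally shattered itemsets the gap can be exponential in the number of items.

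## References

Agrawal, R., Imielinski, T., and Swami, A. 1993. Mining association rules between sets of items in large databases. In *SIGMOD*.

Boley, M., Horváth, T., and Wrobel, S. 2009. Efficient discovery of interesting patterns based on strong closedness. *Statistical Analysis and Data Mining 2*.

Boulicaut, J.-F., Bykowski, A., and Rigotti, C. 2003. Free-sets: A condensed representation of Boolean data for the approximation of frequency queries. *Data Mining and Knowledge Discovery 7*.

Buzmakov, A., Kuznetsov, S. O., and Napoli, A. 2014. Scalable estimates of concept stability. In *ICFCA*.

Calders, T. and Goethals, B. 2007. Non-derivable itemset mining. *Data Mining and Knowledge Discovery 14*.

Clementi, A. E. F., Monti, A., and Silvestri, R. 2001. Selective families, superimposed codes, and broadcasting on unknown radio networks. In *SODA*.

Graham, R. L. and Sloane, N. J. A. 1980. Lower bounds for constant weight codes. *IEEE Transactions on Information Theory 26*.

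Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A 69*.

Haussler, D., Littlestone, N., and Warmuth, M. K. 1994. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation 115*.

Kahn, J., Linial, N., and Samorodnitsky, A. 1996. Inclusion-exclusion: Exact and approximate. *Combinatorica 16*.

Komlós, J. and Greenberg, A. G. 1985. An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels. *IEEE Transactions on Information Theory 31*.

Kuznetsov, S. O. 2007. On stability of a formal concept. *Annals of Mathematics and Artificial Intelligence 49*.

Kuznetsov, S. O. and Makhalova, T. 2018. On interestingness measures of formal concepts. *Information Sciences*. arXiv:1611.02646.

Liberty, E., Mitzenmacher, M., Thaler, J., and Ullman, J. 2016. Space lower bounds for itemset frequency sketches. In *PODS*. arXiv:1407.3740.

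Linial, N. and Nisan, N. 1990. Approximate inclusion-exclusion. *Combinatorica 10*.

Mannila, H. and Toivonen, H. 1996. Multiple uses of frequent sets and condensed representations. In *KDD*.

Pasquier, N., Bastide, Y., Taouil, R., and Lakhal, L. 1999. Discovering frequent closed itemsets for association rules. In *ICDT*.

Tatti, N., Moerchen, F., and Calders, T. 2014. Finding robust itemsets under subsampling. *ACM Transactions on Database Systems 39*. arXiv:1902.06743.

Wigderson, A. and Yehudayoff, A. 2016. Population recovery and partial identification. *Machine Learning 102*.
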